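# Random Parameter Noise Makes Width-Three ReLU Networks Hard to Verify

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smoothed complexity of verifying deep, narrow, fully connected ReLU networks. Every weight and bias, including those equal to zero, receives independent Gaussian noise of standard deviation $\sigma$. Under the learning with errors (LWE) assumption, we show that for every fixed width $w\ge3$ the noise needed to make depth-$L$ verification easy with high probability has order $1/\sqrt{\log L}$.

Below this level, there is a safe network with one input whose perturbation remains safe, with constant margin, with probability at least $1-1/L$. Yet no sound polynomial-time verifier certifies it with probability above $1/L$. Above this level, some layer dies with high probability and the network becomes constant. If the Gaussian tails are truncated, hardness holds at a noise level independent of the depth.

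The base network encodes no problem instance: the noise creates the hardness. The network multiplies together random gains selected by the digits of its input, and compares the product with a target to exponential precision. A cone-contraction argument shows that this structure survives the perturbation of all coefficients. Certifying safety then amounts to refuting a random subset-sum instance.

## 1 Introduction

A verifier for a neural network must prove that no input in a given region produces a forbidden output. This is intractable in the worst case (Katz et al., 2017). Smoothed analysis (Spielman and Teng, 2004) asks whether the difficulty depends on finely tuned coefficients, so that a small random perturbation would remove it.

Soltanalian (2026) showed that it does not for shallow, wide networks. That proof starts from a satisfiability instance with a large gap and shows that the noise is too weak to close the gap. The width and the input dimension grow with the formula. Only the edges of a sparse graph are perturbed.

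The suspicion of fine tuning is much stronger for deep, narrow networks. Finding a counterexample is NP-complete at width four on the interval $[0,1]$ (Bournez, Cohen, Cohen and Wurm, 2026). But a layer of constant width must store its data in the low-order digits of a few real numbers, and noise overwrites those digits. In a fully connected layer it also leaks every neuron into every other one. Narrow networks are therefore a natural place to hope for a smoothed polynomial algorithm. We show that there is none, under a standard lattice assumption.

**Why a gap argument cannot work here.** At fixed width, an instance whose answer survives *every* perturbation of inverse-polynomial size can be solved in polynomial time (Proposition 4). A hardness proof must therefore use the randomness of the noise, and not only its size. In our proof the noise supplies the hard instance, and the base network supplies a way to evaluate it.

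**What is proved.**

1. **Hardness at width three.** With one input and all coefficients perturbed, a network can be safe with high probability and almost never certifiable in polynomial time. This covers incomplete verifiers as well as complete ones.
2. **The critical noise level.** At every fixed width $w\ge3$, the transition from hard to easy occurs at $\sigma=\Theta(1/\sqrt{\log L})$.
3. **Hardness at fixed bounded noise.** The easy phase is caused by the tails of the Gaussian. With truncated noise, hardness holds at a constant $\sigma$ for all large depths.
4. **Exponential precision from imprecise weights.** Every network within a fixed distance of our base network computes subset products with exponentially small relative error. This deterministic fact is the main new tool.

## 2 Model and main results

A network has input $\xi\in[0,1]$, then $L$ fully connected hidden layers of $w$ ReLUs each, then an affine scalar output $g(\xi)$. It is *safe* if $g(\xi)\le0$ for all $\xi\in[0,1]$. A *base network* has rational coefficients in $[-8,8]$.

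Each weight and bias $\theta$ is independently replaced by $\theta+\sigma Z_\theta$, where $Z_\theta\sim\mathcal N(0,1)$. The result is rounded to a multiple of $2^{-B}$ and clipped to $[-9,9]$. This is the perturb-and-round model of Soltanalian (2026), with a different coefficient range and with every edge between consecutive layers present. We treat $B$ as a parameter bounded by a polynomial in $L$. In the *$\varepsilon$-truncated model*, each $\sigma Z_\theta$ is conditioned to lie in $[-\varepsilon,\varepsilon]$.

A *sound verifier* is a randomized algorithm that never reports "safe" on an unsafe network. It may fail to answer.

**LWE assumption.** Let $q$ be a prime and $R$ an integer, both polynomially bounded in $d$. Let $G\in\mathbb Z_q^{R\times d}$ and $s\in\mathbb Z_q^d$ be uniform. Let $e\in\mathbb Z^R$ have independent rounded Gaussian entries of standard deviation $\sqrt d$. Then polynomial-size circuits distinguish $(G,Gs+e\bmod q)$ from uniform with advantage $d^{-\omega(1)}$.

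By Regev (2009), this holds unless polynomial-size quantum circuits can approximate the length of the shortest lattice vector within polynomial factors in the worst case.

**Theorem 1 (Width-three smoothed hardness).** *Assume LWE. There is an absolute constant $c>0$ with the following property. Let $L$ be large, and let*
$$3\le w\le L,\qquad L^{-1/10}\le\sigma\le\frac{c}{\sqrt{\log L}},\qquad B\ge\sqrt L .$$
*There is a safe base network, depending only on $L$, $w$ and $\sigma$, such that:*

1. *with probability at least $1-1/L$, the perturbed network satisfies $\max_\xi g(\xi)\le-1/16$;*
2. *each sound polynomial-time verifier reports "safe" on the perturbed network with probability at most $1/L$, for all sufficiently large $L$.*

A complete verifier stopped after polynomial time is a sound verifier. So a complete verifier exceeds any polynomial time bound with probability at least $1-2/L$. In particular, its expected time is not polynomial in $L$, $B$ and $1/\sigma$.

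**Theorem 2 (Fixed bounded noise).** *Assume LWE. There are absolute constants $\varepsilon,c_1>0$ such that Theorem 1 holds in the $\varepsilon$-truncated model for all $L^{-1/10}\le\sigma\le\varepsilon$, with $1/L$ replaced in both conclusions by*
$$2e^{-c_1/\sigma^2}+L^{-\omega(1)}.$$

The next two statements are unconditional. The first matches the noise level of Theorem 1 at fixed width.

**Theorem 3 (Collapse).** *Suppose $13w/\sqrt{\log L}\le\sigma\le1$. There is a polynomial-time algorithm that never errs and, for every base network, decides the safety of its Gaussian perturbation with probability at least $1-e^{-\sqrt L}$.*

**Proposition 4 (Stable instances are easy).** *Let $0<\rho\le1$. There is an algorithm with running time $\operatorname{poly}(B)\,(Lw/\rho)^{O(w)}$ that decides the safety of a base network with $B$-bit coefficients, whenever all networks within coefficientwise distance $\rho$ of it have the same answer.*

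Below, vector norms are $\ell_\infty$ norms and logarithms are natural unless marked otherwise. Constants in $O(\cdot)$ are absolute and independent of $\varepsilon$. We first fix $\varepsilon$ small and then take $L$ large.

## 3 A width-three subset-product network

### 3.1 The base network

The state between steps is a pair of neurons $z=(r,p)$. An unused neuron has all incoming weights and its bias equal to $-1$. We use six steps.

| Step | Map |
|---|---|
| $I$ (input) | $\xi\mapsto\operatorname{ReLU}(3,\ 6\xi)$ |
| $H$ (grow) | $\operatorname{ReLU}(2r,\ 8p-6r)$ |
| $F$ (fork, two layers) | $h=\operatorname{ReLU}(r,\ 4p-3r,\ 3r-4p)$, then $\operatorname{ReLU}(2h_1+2h_3,\ 2h_2+4h_3)$ |
| $D$ (shrink) | $\operatorname{ReLU}(r/8,\ (4p-3r)/8)$ |
| $X$ (magnify) | $\operatorname{ReLU}(2r-1,\ 2p-1)$ |
| $O$ (output) | $\frac18-\operatorname{ReLU}(r-1)-\operatorname{ReLU}(p-1)-\operatorname{ReLU}(2-r-p)$ |

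Put
$$n=2\lfloor\sqrt L/20\rfloor,\qquad k=20n,\qquad \ell=2n,\qquad M=L-n(k+2)-\ell-2 .$$
Then $M\ge0.7L$. For an integer $J\in[k,M-k]$, chosen in Lemma 10, the network applies in order
$$I,\quad H^J,\quad (H^kF)^n,\quad D^{M-J},\quad X^\ell,\quad O .$$
It has exactly $L$ hidden layers.

The slope $p/r$ carries the input, and the steps $H$ magnify its digits. At each fork the slope selects one of two branches with different gains, and $r$ accumulates the product of the selected gains. The steps $D$ return $r$ to the scale of the biases, where the steps $X$ test it.

Call a network *nearby* if each coefficient is within $2\varepsilon$ of its base value. In a nearby network all unused neurons output exactly zero. The rest of this section concerns an arbitrary nearby network.

### 3.2 Backward matrices

The *affine branch* of $I$, $H$, $D$ or $X$ is the map obtained by treating both output neurons as active. A fork has two affine branches. In both, $h_1$ and the two output neurons are active. In branch $0$, $h_2$ is active and $h_3=0$. In branch $1$, $h_3$ is active and $h_2=0$.

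The *backward matrix* of a branch is the inverse of its linear part. Up to $O(\varepsilon)$, the backward matrices are
$$Q_H=Q_{F,0}=\begin{pmatrix}1/2&0\\3/8&1/8\end{pmatrix},\qquad Q_{F,1}=\begin{pmatrix}1/2&-1/4\\3/8&-1/4\end{pmatrix},\qquad Q_D=16\,Q_H .$$
We use four operator-norm bounds. The backward matrices of $H$ and $F$ have norm at most $0.8$. The forward matrix of $D$ has norm at most $0.9$. The forward and backward matrices of $X$ have norms at most $2.5$ and $0.6$.

Define the cones
$$\mathcal K=\{r>0,\ 0\le p\le 5r/4\},\qquad \mathcal K^\circ=\{r>0,\ r/4\le p\le 9r/8\}.$$

**Lemma 5 (Cone contraction).**

1. *Each backward matrix of $H$, $F$ or $D$ maps $\mathcal K$ into $\mathcal K^\circ$. It multiplies the first coordinate by a factor in $[1/8,3/5]$ for $H$ and $F$, and in $[7,9]$ for $D$.*
2. *The backward matrices of $H$ and $D$ contract slopes in $\mathcal K$ by a factor at most $1/3$.*
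3. *If a linear functional $\psi$ is positive on $\mathcal K$, then for $v\in\mathcal K^\circ$ and $u\in\mathbb R^2$,*
$$|\psi(u)|\le O(1)\,\psi(v)\,\|u\|/\|v\|.\tag{1}$$

*Proof.* The unperturbed $Q_H$ sends a slope $t\in[0,5/4]$ to $(t+3)/4\in[3/4,17/16]$. The unperturbed $Q_{F,1}$ sends it to $(3-2t)/(4-2t)\in[1/3,3/4]$, and multiplies the first coordinate by $1/2-t/4\in[3/16,1/2]$. So parts 1 and 2 hold with slack for the base network, and they persist for small $\varepsilon$.

For part 3, the cone $\mathcal K$ contains the ball of radius $\|v\|/30$ around $v$, and $\psi$ is positive on that ball. ∎

Call a state *regular* if it equals $v+O(\varepsilon)$ for some $v\in\mathcal K^\circ$ with $v_1\ge1/2$. Both coordinates of a regular state are positive.

**Lemma 6 (Activation patterns).** *If $H$, $D$ or $F$ maps a nonnegative state to a regular state, then it acts there by an affine branch. Conversely, the preimage of a regular state under any affine branch of one of these steps is mapped to that state by the step itself.*

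*Proof.* For $H$ and $D$, both claims follow from the positivity of the two outputs.

Let a fork map $(r,p)$ to a regular state $(r',p')$, and put $u=4p-3r$. Up to errors $O(\varepsilon(1+r+p))$,
$$r'=2r+2u^-,\qquad p'=2u^++4u^- .$$
Hence $r+p=O(r')$, and the errors are $O(\varepsilon r')$. Since $1/5\le p'/r'\le5/4$, we get $|u|\ge r'/30$ and $r\ge r'/10$. The three hidden preactivations are $r,u,-u$ up to $O(\varepsilon r')$. So $h_1$ and exactly one of $h_2,h_3$ are active.

For the converse, the preimage has $r\ge r'/10$. Up to $O(\varepsilon r')$, it has $u=p'/2$ for branch $0$ and $u=-p'/4$ for branch $1$. The hidden neurons therefore have the signs required by that branch. ∎

### 3.3 Unsafe inputs

We first absorb the biases into three vectors. The norm bounds above give each estimate by a geometric series.

- Let $z^*$ be the preimage of $(1,1)$ under the affine branch of $X^\ell$. Its orbit under these $\ell$ steps stays within $O(\varepsilon)$ of $(1,1)$.
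- Let $c_D=O(\varepsilon)$ be the image of $0$ under the affine branch of $D^{M-J}$.
- Let $c_H=O(\varepsilon)$ be the preimage of $0$ under the affine branch of the initial block $H^J$.

The affine branch of $I$ traces a line $\{\varphi_0=1\}$, where the linear functional $\varphi_0$ is $(1/3,0)+O(\varepsilon)$. Set
$$\varphi=\frac{\varphi_0}{1-\varphi_0(c_H)},\qquad z^\circ=z^*-c_D .$$
Then $\varphi$ is positive on $\mathcal K$, and $z^\circ=(1,1)+O(\varepsilon)$.

For $x\in\{0,1\}^n$, let $P_x$ be the inverse of the linear part of all steps between $I$ and $X^\ell$, using branch $x_i$ at fork $i$. It is a product of backward matrices. Define
$$\Lambda(x)=\log\varphi(P_xz^\circ).$$

**Theorem 7 (Safety criterion).** *In every nearby network:*

1. *if $g(\xi)>-1/16$ for some $\xi\in[0,1]$, then $|\Lambda(x)|=O(0.6^\ell)$ for some $x$;*
2. *if $|\Lambda(x)|\le4^{-\ell}$ for some $x$, then $g(\xi)\ge1/16$ for some $\xi\in[0,1]$.*

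*Proof.* Take a state $z$ within $1/100$ of $(1,1)$ at the entrance of $X^\ell$, and pull it back along the affine branches given by $x$. Let $v_t\in\mathcal K^\circ$ be the successive images of $z-c_D$ under the backward matrices.

Each pulled-back state equals $v_t+O(\varepsilon)$. Within $D^{M-J}$, the difference is the forward orbit of $0$, which is $O(\varepsilon)$ because $D$ contracts forward. Before that block, it is the backward orbit of $0$, which is $O(\varepsilon)$ because $H$ and $F$ contract backward. At the output of $I$, the difference is $c_H+O(0.8^J)$.

So the pulled-back state lies on the input line exactly when
$$\varphi\bigl(P_x(z-c_D)\bigr)=1+\beta_x,\tag{2}$$
where $\beta_x=O(0.8^J)=o(4^{-\ell})$ does not depend on $z$.

*Part 1.* Let the state entering $O$ be at distance $\Delta$ from $(1,1)$. The three unperturbed ReLUs of $O$ sum to at least $\Delta$. So $g\le1/8-\Delta+O(\varepsilon(1+\Delta))$, and hence $\Delta<1/4$. Going backward, each step $X$ has positive outputs and acts by its affine branch. The state $z$ entering $X^\ell$ therefore satisfies $\|z-z^*\|\le0.6^\ell$.

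The unperturbed $H$ and $F$ at least double the norm of every nonnegative state: use the first output if $r\ge p$, and the second otherwise. It follows that every actual state from $I$ to the last fork has norm at least $2$.

Now induct backward from $z$. If the current state is regular, Lemma 6 shows that the previous state is its preimage under an affine branch. That state has the form $v_t+O(\varepsilon)$, and it is again regular. Within $D^{M-J}$ this is because first coordinates increase backward. Earlier it is because the norm is at least $2$.

The induction produces an $x$ and ends with a positive state at the output of $I$, which must lie on the input line. So (2) holds, and (1) gives $|\Lambda(x)|=O(0.6^\ell)$.

*Part 2.* Put $z=c_D+(1+\beta_x)e^{-\Lambda(x)}z^\circ$. Then (2) holds and $\|z-z^*\|=O(4^{-\ell})$.

Going backward, the first coordinate of $v_t$ starts near $1$ and increases through $D^{M-J}$. It then decreases, and by (2) it ends near $3$. So all pulled-back states are regular. The earliest lies on the input line at a parameter $\xi\in[1/10,3/5]$.

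By Lemma 6, the network on input $\xi$ follows these states and reaches $z$. It leaves $X^\ell$ within $O((2.5/4)^\ell)$ of $(1,1)$. Hence $g(\xi)\ge1/16$. ∎

## 4 Subset sums under perturbation

### 4.1 Additivity

Let $\mathbf 1_i$ be the $i$th unit vector, and put
$$T=\Lambda(0),\qquad a_i=\Lambda(0)-\Lambda(\mathbf 1_i).$$
The perturbed matrices do not commute. Even so, the forks contribute almost exactly additively.

**Lemma 8 (Additivity and sensitivity).** *In every nearby network, for all $x$,*
$$\Lambda(x)=T-\langle a,x\rangle+O(n3^{-k}).\tag{3}$$
*Moreover, $\Lambda(x)$ depends on $O(L)$ coefficients, and each partial derivative is $O(1)$.*

*Proof.* Let $x_i=0$. Let $v$ be the image of $z^\circ$ under the backward matrices of the steps after fork $i$. Let $Q_0,Q_1$ be the backward matrices of this fork, and let $U$ be that of the preceding block $H^k$. Let $\psi$ be $\varphi$ composed with the remaining backward matrices. Then
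$$\Lambda(x)-\Lambda(x+\mathbf 1_i)=\log\frac{\psi(UQ_0v)}{\psi(UQ_1v)}.$$
Only $\psi$ and $v$ depend on $x$.

By Lemma 5, the slopes of $UQ_0v$ and $UQ_1v$ differ by $O(3^{-k})$. By (1), replacing $\psi$ with the first coordinate changes the right side by $O(3^{-k})$. The resulting expression depends only on the slope of $v$, and by (1) it is $O(1)$-Lipschitz in that slope.

The last $k$ matrices applied to produce $v$ belong to steps $H$ or $D$ and do not depend on $x$. So the slope of $v$ is within $O(3^{-k})$ of its value at $x=0$. The difference is therefore $a_i+O(3^{-k})$, and summing over the bits of $x$ proves (3).

A single coefficient enters at most one backward matrix $Q$. Write $e^{\Lambda(x)}=\psi(Qv)$ around that matrix. Since $\|(\partial Q)v\|=O(\|Qv\|)$, inequality (1) bounds its contribution to the derivative by $O(1)$.

The coefficient may also enter $\varphi$ or $z^\circ$. The vectors $z^*,c_D,c_H$ come from contractions along bounded orbits, so $\varphi$ and $z^\circ$ have derivatives $O(1)$. Their contributions are $O(1)$ by (1) and because $\varphi(v)\ge\|v\|/4$ on $\mathcal K^\circ$. ∎

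In the base network, $a_i=\log2$ and $e^T$ is one third of a power of two. Hence $|\Lambda(x)|\ge1/4$ for all $x$. By Theorem 7, the base network is safe for every $J$.

### 4.2 One weight controls each summand

Let $s_i$ be the noise on the weight from $h_3$ to the first output neuron of fork $i$. We call $s_i$ the $i$th *handle*.

**Lemma 9 (Handles).** *Fix all noise other than the handles, within $[-\varepsilon,\varepsilon]$. Then $T$ is constant, and $e^{-a_i}$ is a ratio of two affine functions of $s_i$ alone. For $|s_i|\le\varepsilon$,*
$$a_i=\log2+O(\varepsilon),\qquad a_i'=\tfrac12+O(\varepsilon),\qquad a_i''=O(1).$$

*Proof.* The handle $s_i$ occurs only in branch $1$ of fork $i$, as one entry of the $2\times2$ matrix of its second layer. Cramer's rule gives the first two assertions.

For $x=0$ and $x=\mathbf 1_i$, every other backward matrix is a multiple of $Q_H$ up to $O(\varepsilon)$. Such matrices keep column vectors proportional to $(1,1+O(\varepsilon))$ and row vectors proportional to $(1,O(\varepsilon))$, since they contract both deviations. Thus
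$$e^{-a_i}=\frac{\psi(Q_1v)}{\psi(Q_0v)},\qquad v=(1,1)+O(\varepsilon),\quad\psi=(1,0)+O(\varepsilon),$$
where $v$ and $\psi$ do not depend on $s_i$.

This is a fixed smooth function of boundedly many variables, all within $O(\varepsilon)$ of their base values. When only $s_i$ deviates, the second layer gives $4h_3=1$ and $2h_1+(2+s_i)h_3=1$. So the numerator is $h_1=1/4-s_i/8$, the denominator is $1/2$, and $e^{-a_i}=1/2-s_i/4$. The estimates follow. ∎

In the truncated model, conditionally on the other noise, the $a_i$ are therefore independent and lie in $[0.6,0.8]$. Each has a density of total variation $O(1/\sigma)$ as a function on $\mathbb R$. Since $\sigma\ge L^{-1/10}$, this is at most $n^{1/4}$ for large $L$.

### 4.3 Centering the target

**Lemma 10.** *In the truncated model, some $J\in[k,M-k]$ satisfies*
$$\mathbb P\{n/4\le T\le2n/5\}\ge1-2e^{-c_1/\sigma^2}.$$

*Proof.* Following the first coordinate through $P_0$ gives
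$$T=(M-J)\log8-\bigl(J+n(k+1)\bigr)\log2+O(\varepsilon L+1).$$
This exceeds $n$ at $J=k$ and is negative at $J=M-k$.

Increasing $J$ by one inserts a first $H$ and deletes the last $D$. Couple the noise on all other steps. By Lemma 5, $T$ changes by $O(1)$. So some $J$ has $\mathbb ET=n/3+O(1)$.

By Lemma 8, $T$ is $O(\sqrt L)$-Lipschitz in the Euclidean norm of the noise. Under $\mathcal N(0,\sigma^2I)$ conditioned on a convex set, a $\lambda$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\sigma^2\lambda^2)}$ (Ledoux, 2001). Apply this with $t=n/20=\Theta(\sqrt L)$. ∎

## 5 Smooth subset sums cannot be refuted

The summands above are real and not uniformly distributed, and the sum is not modular. We therefore prove the hardness statement that we need. Step 3 adapts an argument of Impagliazzo and Naor (1996). Step 4 is the lossy-function argument for LWE (Goldwasser et al., 2010; Micciancio and Peikert, 2013). Appendix A treats finite precision.

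We use the theorem of Goldreich and Levin (1989) in the following form. Let $x\in\{0,1\}^m$ be random, let $Y$ be side information, and let $e\in\{0,1\}^m$ be independent and uniform. Suppose a circuit predicts $\langle e,x\rangle\bmod2$ from $(Y,e)$ with probability $1/2+\alpha$. Then a circuit larger by a factor $\operatorname{poly}(m/\alpha)$ recovers $x$ from $Y$ with probability $1/\operatorname{poly}(m/\alpha)$.

**Theorem 11.** *Assume LWE. Let $n$ be even, $K=n^{1/4}$, $\delta=2^{-5n}$ and $T\in[n/4,2n/5]$. Let $a_1,\dots,a_n\in[0.6,0.8]$ be independent and efficiently samplable, with densities of total variation at most $K$. Let $V$ be a polynomial-size randomized test that rejects every $a\in\mathbb R^n$ with*
$$\min_{x\in\{0,1\}^n}|\langle a,x\rangle-T|\le\delta .$$
*Then $V$ accepts with probability $n^{-\omega(1)}$.*

*Proof.* Suppose $V$ accepts with probability $\pi\ge1/\operatorname{poly}(n)$ for infinitely many $n$. Each density is bounded by $K$.

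**Step 1: move the target to the center.** Put $m=n/2$, $b=(a_1,\dots,a_m)$ and $\mu=\frac12\sum_ib_i\in[0.15n,0.2n]$. For $0\le j<m$, let
$$y_j=T-a_n-(a_{m+1}+\dots+a_{m+j}).$$
We have $y_0\ge\mu\ge y_{m-1}$, and consecutive values differ by at most $0.8$. So some $j$ has $|y_j-\mu|\le1$.

By averaging, we can fix $j$ and $a_{m+1},\dots,a_{n-1}$ so that, with probability at least $\pi/m$, the test accepts and $|y_j-\mu|\le1$. Now $y=y_j$ determines $a_n$. Let $W(b,y)$ be the indicator that $V$ accepts and $|y-\mu|\le1$. Then $W=0$ whenever $y$ is within $\delta$ of a subset sum of $b$, and
$$\mathbb E\int W(b,y)\,dy\ge\frac{\pi}{mK}.\tag{4}$$

**Step 2: slightly displaced subset sums all look alike.** Let $x\in\{0,1\}^m$ be uniform. For a weight $\gamma:\{0,1\}^m\to[0,1]$, define
$$\chi_{b,\gamma}(\omega)=\mathbb E_x\bigl[\gamma(x)e^{\mathrm i\omega\langle b,x\rangle}\bigr].$$
Let $f_{b,\gamma}$ be the inverse Fourier transform of the restriction of $\chi_{b,\gamma}$ to $[-1,1]$. Put
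$$\Phi(\gamma)=\mathbb E\int W(b,y)f_{b,\gamma}(y)\,dy,$$
which is linear in $\gamma$.

For $\gamma\equiv1$, the function $f_{b,1}(y)$ is a positive absolute constant times
$$\int_{-1}^1\cos(\omega(y-\mu))\prod_i\cos(\omega b_i/2)\,d\omega .$$
If $|y-\mu|\le1$, the integrand is positive, and it is at least $1/4$ for $|\omega|\le n^{-1/2}$. With (4), this gives $\Phi(1)\ge1/\operatorname{poly}(n)$.

Next let $|\omega|\ge1$. The points of $[0.6,0.8]$ at which the phase $\omega b_i$ is within $t$ of a given phase have measure at most $5t$. Taking $t=1/(10K)$ gives $|\mathbb Ee^{\mathrm i\omega b_i}|\le1-\Omega(K^{-2})$. Expanding the square over two independent copies of $x$ then gives
$$\mathbb E_b|\chi_{b,\gamma}(\omega)|^2\le\prod_{i\le m}\frac{1+|\mathbb Ee^{\mathrm i\omega b_i}|}{2}\le e^{-\Omega(\sqrt n)}.$$

Let $\eta$ be an inverse polynomial, chosen below. Let $\zeta$ be uniform on $[0,\eta]$, and let $j$ be an integer with $0<|j|\le n$. Compare $f_{b,\gamma}$ with the $\gamma$-weighted density of $\langle b,x\rangle+j\zeta$ given $b$. By Plancherel's theorem, their expected squared $L^2$ distance is at most
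$$(n\eta)^2+\eta^{-1}e^{-\Omega(\sqrt n)}.$$
The first term covers $|\omega|\le1$ and the second covers $|\omega|>1$. Since $W(b,\cdot)$ is supported on an interval of length $2$, Cauchy–Schwarz yields
$$\Bigl|\mathbb E\bigl[\gamma(x)\,W(b,\langle b,x\rangle+j\zeta)\bigr]-\Phi(\gamma)\Bigr|\le2n\eta .\tag{5}$$

**Step 3: recover a planted subset.** We are given $b$ and $Y=\langle b,x\rangle+u$, where $u$ is uniform on $[-\delta,\delta]$. To predict $\langle e,x\rangle\bmod2$, draw $\zeta$ as above and a uniform $\kappa\in\{0,\dots,n-1\}$. Evaluate
$$W(b+\zeta e,\ Y+\kappa\zeta).$$
If the value is $1$, output $\kappa+1\bmod2$. Otherwise output a fair coin.

Put $b'=b+\zeta e$ and $j=\kappa-\langle e,x\rangle$. The second argument of $W$ equals $\langle b',x\rangle+j\zeta+u$. If $j=0$, then $W=0$. If $j\ne0$, then given $(e,x,\kappa)$ the input of $W$ is within total variation distance $mK\eta+\delta/\eta$ of $(b,\langle b,x\rangle+j\zeta)$.

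Apply (5) to the weights $\gamma_s(x)=\mathbb P_e\{\langle e,x\rangle=s\}$, which sum to $1$. The prediction is correct with probability
$$\frac12+\frac1{2n}\sum_{s=0}^m\Phi(\gamma_s)\sum_{\kappa\ne s}(-1)^{\kappa-s+1}+O(n^2\eta).$$
Because $n$ is even, each inner sum equals $1$. The advantage is therefore $\Phi(1)/(2n)-O(n^2\eta)$.

The quantity $\Phi(1)$ does not depend on $\eta$, so a small enough $\eta$ makes the advantage inverse polynomial. By Goldreich–Levin, a polynomial-size circuit recovers $x$ from $(b,Y)$ with probability $\pi'\ge1/\operatorname{poly}(n)$.

**Step 4: recovery contradicts LWE.** Choose a prime $q\in[n^{100},2n^{100}]$, and put
$$R=\lceil7n/\log_2q\rceil,\qquad d=\lceil\sqrt n\rceil,\qquad \tau=\frac{\pi'}{4mK}.$$
Sample $b$ and keep only the integers $N_i=\lfloor b_i/\tau\rfloor$. Given a matrix $A\in\{0,\dots,q-1\}^{R\times m}$, set
$$\tilde b_i=\tau\Bigl(N_i+\sum_{j\le R}A_{ji}q^{-j}+u_iq^{-R}\Bigr),\qquad \tilde Y=\tau\Bigl(\langle N,x\rangle+\sum_{j\le R}(Ax)_jq^{-j}\Bigr)+u .$$
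Here the $u_i$ are uniform on $[0,1]$, and $Ax$ is computed over the integers.

Suppose $A$ is uniform. Then $\tilde b_i$ is $b_i$ resampled uniformly within its interval of length $\tau$, which costs total variation distance at most $K\tau$. Also $|\tilde Y-\langle\tilde b,x\rangle-u|\le m2^{-7n}$, and the noise $u$ absorbs this shift at negligible cost. So the circuit recovers $x$ from $(\tilde b,\tilde Y)$ with probability at least $\pi'/2$.

This experiment is efficient given $A$. Apply LWE to the $m$ columns in turn. The recovery probability stays at least $\pi'/3$ when
$$A=GS+E\bmod q,$$
with $G\in\mathbb Z_q^{R\times d}$ and $S\in\mathbb Z_q^{d\times m}$ uniform and $E$ an error matrix. Except with negligible probability, all entries of $E$ are at most $n$ in absolute value.

Fix all randomness other than $x$. The circuit's input now depends on $x$ only through
$$\bigl(\langle N,x\rangle,\ \ Sx\bmod q,\ \ Ex,\ \ \lfloor Ax/q\rfloor\bigr).$$
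This tuple takes at most $\operatorname{poly}(n)\,q^d\,(3n^3)^R\le2^{n/4}$ values. Since $x$ is uniform on $2^{n/2}$ values, it is recovered with probability at most $2^{-n/4}$. This is a contradiction. ∎

## 6 From subset sums to verification

*Proof of Theorem 2.* Use the base network of Section 3, with $J$ from Lemma 10. Define $a$ and $T$ from the perturbed network before rounding.

The rounded network is nearby, and clipping has no effect on it. By Lemma 8, its function $\Lambda$ satisfies, for every $x$,
$$\Lambda(x)=T-\langle a,x\rangle+O(n3^{-k}+L2^{-B})=T-\langle a,x\rangle+o(2^{-5n}).\tag{6}$$
Here we used $5n\le\sqrt L/2$ and $B\ge\sqrt L$.

Fix all noise other than the handles, and assume $T\in[n/4,2n/5]$. By Lemma 10, this assumption fails with probability at most $2e^{-c_1/\sigma^2}$.

*Safety.* If $\max g>-1/16$, then Theorem 7 and (6) give an $x$ with $|T-\langle a,x\rangle|=O(0.36^n)$. This $x$ is nonzero, since $T\ge n/4$. For each nonzero $x$, the variable $\langle a,x\rangle$ has density at most $n^{1/4}$. A union bound gives probability $O(n^{1/4}\,0.72^n)$.

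*Hardness.* Given a sound polynomial-time verifier, define a test $V(a)$ as follows. If some $a_i$ lies outside the range of the increasing map $s_i\mapsto a_i$ of Lemma 9, reject. Otherwise compute the handles, assemble and round the network, and accept if the verifier reports "safe".

Suppose $|\langle a,x\rangle-T|\le2^{-5n}$ for some $x$. Then (6) gives $|\Lambda(x)|\le2^{-4n}=4^{-\ell}$. By Theorem 7 the network is unsafe, so $V$ rejects.

Theorem 11 now shows that the verifier reports "safe" with conditional probability $L^{-\omega(1)}$. The bound is uniform in the fixed noise, because a circuit may hard-wire any choice of it. ∎

*Proof of Theorem 1.* There are $O(L^3)$ coefficients. Some noise value exceeds $\varepsilon$ in absolute value with probability $O(L^3e^{-\varepsilon^2/(2\sigma^2)})$. Conditioned on the complement, the noise follows the truncated model. If $\sigma\le c/\sqrt{\log L}$ with $c$ small, this probability and the error term of Theorem 2 sum to at most $1/L$. ∎

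## 7 Two cases in which narrow verification is easy

*Proof of Theorem 3.* Every hidden layer has nonnegative inputs. If all its weights and biases are nonpositive, it outputs zero and $g$ is constant. The algorithm searches for such a layer. If it finds one, it decides the instance by evaluating $g(0)$.

Each perturbed coefficient is nonpositive with probability at least $\mathbb P\{Z\le-8/\sigma\}\ge e^{-42/\sigma^2}$. Rounding and clipping preserve this event. A layer has at most $2w^2$ coefficients, so it qualifies with probability at least $e^{-84w^2/\sigma^2}\ge L^{-1/2}$. The $L$ layers are independent. ∎

*Proof of Proposition 4.* Put $\rho'=\rho/(100w)$. Choose a floating-point grid containing $0$ and $1$. Choose it so that every value $y$ the network can compute has a grid point of the same sign within $\rho'\max(1,|y|)$. Such a grid needs $O(L\log(2w)/\rho')$ points.

Build a layered graph. Its vertices are the grid inputs in $[0,1]$, the grid preactivation vectors of each layer, and the grid outputs. For a layer with weights $W$ and biases $b$, join $y$ to $y'$ if
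$$\|y'-Wy^+-b\|\le\rho\max(1,\|y^+\|).$$
Report "unsafe" exactly when some path leads from an input to a positive output.

If the network is unsafe, rounding a violating trajectory gives such a path. Conversely, each arc can be realized exactly by changing one column of $W$, or the vector $b$, by at most $\rho$ per entry. So a path gives an unsafe network within distance $\rho$. By hypothesis, the base network is then unsafe too. ∎

## 8 Related work

**Worst-case verification.** Hardness is known for many restricted architectures (Katz et al., 2017; Sälzer and Lange, 2021; Froese et al., 2025). For networks on $[0,1]$, Bournez, Cohen, Cohen and Wurm (2026) prove NP-completeness at width four. Bournez, Cohen and Wurm (2026) extend this line to iterated networks. These narrow constructions use exact fractal encodings. Theorem 1 needs a stronger assumption, but holds at width three and after perturbation. Folding as a source of exponentially many branches is standard (Telgarsky, 2016).

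**Smoothed complexity.** The closest work is Soltanalian (2026), which formulates the perturb-and-round question and proves hardness for wide networks assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Daniely, Srebro and Vardi (2023) study parameter smoothing for learning. Perturbation makes knapsack-type optimization easy (Beier and Vöcking, 2006). Our network escapes that phenomenon because its accepting window remains exponentially narrow under noise.

**Robustness and collapse.** Proposition 4 adapts the finite-abstraction argument for perturbed dynamical systems (Asarin and Bouajjani, 2001). Theorem 3 is a smoothed form of the dying-ReLU phenomenon (Lu et al., 2020). Both are elementary, and we include them to delimit Theorem 1.

**Cryptographic hardness.** Vafa and Vaikuntanathan (2025) reduce lattice problems to the search version of random number partitioning. Goldwasser, Kim, Vaikuntanathan and Zamir (2022) observe that undetectable backdoors obstruct robustness certification. Bogdanov, Rosen and Vafa (2026) plant backdoors in a Gaussian first layer. These backdoors use high-dimensional inputs and wide layers.

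## 9 Limitations and conclusion

The hardness results assume LWE, and we do not prove NP-hardness. They use at least $\sqrt L$ bits of noise per coefficient, so they do not cover a fixed floating-point format. The base network is designed, and its intermediate activations are exponentially large. Nothing is claimed about typical trained networks.

The threshold is sharp up to a constant factor only at fixed width. For growing width, Theorems 1 and 3 differ by a factor of order $w$. Theorem 3 is a high-probability statement, and the expected running time at fixed width and fixed untruncated noise is left open.

Within these limits, the results determine how much Gaussian noise makes verification easy for every network of a fixed width $w\ge3$. Up to a constant factor, it is the amount that makes the network constant. Less noise can turn a network that is known to be safe into one that is still safe but cannot be certified efficiently.

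## Appendix A Finite precision

A test on real inputs reads polynomially many bits of each. A real variable is efficiently samplable if a circuit of size $\operatorname{poly}(n,P)$ generates its first $P$ bits within total variation distance $2^{-P}$.

The $a_i$ of Lemma 9 have this property. The normal distribution function and the logarithm are computable in polynomial time on the ranges used, and the coefficients of the ratio in that lemma can be hard-wired. Since $a_i'$ is bounded below, the handles can be recovered from $a$ to any polynomial number of bits.

The reductions perform polynomially many real operations. Every random real number that they round or compare has density at most $2^{\operatorname{poly}(n)}$. A sufficiently large polynomial working precision therefore changes each experiment with negligible probability. The test of Section 6 remains sound at finite precision because of the slack between $2^{-5n}$ and $2^{-4n}$.

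If $B$ must equal the bit complexity of the base instance, add a suitable tiny power of two to the bias of an unused neuron. This is the precision guard of Soltanalian (2026).
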